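\documentclass[onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theoremsup}{Supplemental Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\alv}{\bm{\alpha}}
\newcommand{\fsur}{\widetilde f}

\begin{document}

\title{Narrow or wide: which patches of quantum landscapes have efficient classical surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lerch \emph{et al.} showed that the expectation landscape of an $m$-parameter quantum circuit has an efficient classical surrogate on any patch of half-width $r\in\OC(1/\sqrt m)$. We determine what happens on larger patches for circuits of independently parameterized Pauli rotations, separated by arbitrary quantum channels. A surrogate with root mean square error $\epsilon$ can always be learned from $m^{\OC(\log(1/\epsilon)/r^2)}$ non-adaptive measurements, in comparable classical time. At constant error, every patch of constant width therefore has a polynomial-time surrogate. This includes the entire landscape, with no assumption on depth, locality, noise, input state or the structure of the observable. The exponent is optimal up to a constant factor for $r\ge m^{-1/8+\delta}$. Polynomial-time surrogation fails in general when $(\log m)^{3/2}/\sqrt m\ll r\ll1$, so the problem is easy, then hard, then easy again as the patch grows. Under a standard cryptographic assumption, we also construct polynomial-size circuits that have constant variance and no polynomial-size surrogate on a patch with $r=m^{-\beta}$, for every $0<\beta<1/2$.
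\end{abstract}

\maketitle

\section{Introduction}

A classical surrogate is a classical model of a parameterized quantum circuit, built from one round of data taken on a quantum device~\cite{schreiber}. Once it is built, further evaluations need no quantum hardware. Lerch \emph{et al.}~\cite{lerch} proved that essentially every circuit with $m$ parameters has an efficient surrogate on a small \emph{patch} of its landscape, a hypercube of half-width $r\in\OC(1/\sqrt m)$. Their cost becomes super-polynomial on larger patches, and they judged general guarantees there to be unlikely. We ask: \emph{for which widths can every patch be efficiently surrogated?}

We answer this question, up to a polylogarithmic factor in $r$, for circuits in which each parameter drives one Pauli rotation. There is a second efficient regime, and it contains the whole landscape. At constant error, all patches with $r\in\Omega(1)$ have polynomial-time surrogates. Between the two regimes the cost is super-polynomial.

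Earlier guarantees for whole landscapes need additional structure, such as noise~\cite{fontana}, locally scrambling layers~\cite{angrisani}, a bounded mean squared gradient~\cite{du}, or few dominant Fourier modes~\cite{wang}. Our surrogates are tensor trains. These have been proposed for patches~\cite{nair} and for general quantum functions~\cite{shin}, with efficiency conditional on the bond dimension being small. We prove that it is always small on wide patches, and we give a learning algorithm that provably finds such a representation.

On the side of hardness, Meyer \emph{et al.}~\cite{meyer} showed that the Taylor method has super-polynomial cost on larger patches. They conjectured that hardness and large gradients can coexist there. Hardness at worst-case points of small patches is reported in Ref.~\cite{senge}, and hard problems have been planted in variational models with discrete inputs~\cite{jerbi,gilfuster}. Our lower bounds hold against every surrogate, on average over independent continuous angles.

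These results bear on the conjecture that provable absence of barren plateaus implies surrogatability~\cite{cerezo}. For the circuits studied here, its polynomial-time form holds on wide patches whenever the variance is constant. Under a cryptographic assumption it fails on intermediate patches, even at constant variance.

\section{Background}

We study expectation functions
\begin{equation}\label{eq:f}
f(\alv)=\Tr[O\,\mathcal E_{\alv}(\rho)],\qquad
\mathcal E_{\alv}=\mathcal N_m\circ\mathcal R_m(\alpha_m)\circ\cdots\circ\mathcal N_1\circ\mathcal R_1(\alpha_1).
\end{equation}
Here $\rho$ is any state on any finite number of qubits, $O$ is Hermitian with $\|O\|_\infty\le1$, and the $\mathcal N_j$ are arbitrary fixed channels. The channel $\mathcal R_j(\alpha)$ applies $e^{-i\alpha P_j/2}$, where $P_j$ is Hermitian and $P_j^2=I$. Each parameter occurs once.

\subsection{Classical surrogation}

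The patch with center $\alv^*$ and half-width $0<r\le\pi$ is $\alv^*+[-r,r]^m$. For $r=\pi$ it is the entire landscape. Expectations and norms $\|\cdot\|_q$ of functions refer to the uniform distribution on the patch.

An \emph{$\epsilon$-surrogate} is a classically evaluable function $\fsur$ with $\|\fsur-f\|_2\le\epsilon$. As in Ref.~\cite{lerch}, surrogation is \emph{efficient} if it takes polynomial time for every constant $\epsilon>0$. By Markov's inequality and boundedness of $f$, this is equivalent to asking for small constant error on all but a small constant fraction of the patch.

A \emph{shot} at $\alv$ is one run of the circuit. It returns $\pm1$ with mean $f(\alv)$, after randomized rounding if necessary. A learning algorithm knows $m$, the patch and the order of the parameters. It sees the circuit only through shots.

\subsection{Tensor trains}

A tensor train~\cite{oseledets} is a function of the form
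\begin{equation}\label{eq:tt}
\fsur(\alv)=G_1(\alpha_1)G_2(\alpha_2)\cdots G_m(\alpha_m),
\end{equation}
where $G_1$ is a row vector, $G_m$ is a column vector and the other factors are matrices. Their largest dimension is the \emph{bond dimension}. Each entry of $G_j$ will be a linear combination of $1$, $\cos\alpha_j$ and $\sin\alpha_j$. A small bond dimension does not require low degree. For example, $\cos(\alpha_1+\dots+\alpha_m)$ has bond dimension two.

\section{Wide patches}

\subsection{Error guarantees}

Our main result is stated formally and proved in Appendix~\ref{app:upper}.

\begin{theorem}[Surrogation of wide patches, Informal]\label{thm:upper}
For every expectation function of the form of Eq.~\eqref{eq:f} and every patch of half-width $r$, an $\epsilon$-surrogate can be learned with
\begin{equation}\label{eq:cost}
m^{\OC(\log(1/\epsilon)/r^2)}
\end{equation}
non-adaptive shots and classical time. In particular, surrogation is efficient whenever $r\in\Omega(1)$.
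\end{theorem}

The proof has three steps. First, we establish a hypercontractive inequality for landscapes. For some $q=2+\Omega(r^2)$, the $L^q$ norm of a landscape is at most the root mean square of its observable. The exponent does not deteriorate with depth. The reason is that a rotation splits an observable into two anticommuting parts, and no state can saturate both.

Second, we cut the circuit at an arbitrary time and apply this inequality to a classical Markov chain on the earlier parameters. One step of the chain measures the state and guesses the parameters that prepared it. The chain mixes in $\OC(r^{-2}\log m)$ steps, so it has few large eigenvalues. It follows that all observables at the cut have landscapes close to one common space of small dimension.

Third, we combine the cuts. Allowing error $\epsilon/\sqrt m$ at each cut would give only a quasi-polynomial bound. Instead we build the tensor train backward in time. The pieces discarded at different cuts then come from orthogonal pieces of the Heisenberg-evolved observable. Their errors are controlled by a single norm, and no factor of $m$ enters the required accuracy.

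\subsection{Consequences}

If a patch of constant width has variance $v$, Theorem~\ref{thm:upper} gives a surrogate that captures $99\%$ of this variance at cost $m^{\OC(\log(2/v))}$. The cost is polynomial for constant $v$ and quasi-polynomial for $v\ge1/\poly(m)$.

For $r=\pi$, every shot can be taken at angles that are multiples of $\pi/2$ (Appendix~\ref{app:sweep}). Suppose that the fixed gates are Clifford and that $O=\sum_Pa_PP$ has polynomially many terms with $\|\bm a\|_1\le1$. Then each shot reduces to one Pauli measurement on $\rho$. If the values $\Tr[\rho P]$ are efficiently computable, the whole procedure is classical.

\section{Intermediate patches}

\subsection{Sample and description complexity}

The factor $1/r^2$ in Eq.~\eqref{eq:cost} says that shrinking a patch can make it harder. This effect is real, as we prove in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bounds, Informal]\label{thm:lower}
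In the worst case over Eq.~\eqref{eq:f}, the number of shots and the description length of a surrogate are each at least
\begin{enumerate}
\item[(a)] $m^{\Omega(\log(1/\epsilon)/r^2)}$, for fixed $\delta>0$, $r\ge m^{-1/8+\delta}$ and $e^{-m^\delta}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant;
\item[(b)] $\exp\big(\Omega(\min\{(mr^2)^{1/3},r^{-2}\})\big)$, for $\epsilon=1/4$.
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:upper} in all three parameters. The construction comes from metrology. A circuit cannot read any single small angle reliably. An entangled probe can, however, read a collective variable of many angles, with mean square error $\OC(r^2)$ relative to its spread. About $1/r^2$ such variables can be read at once, and the rest of the circuit can then apply an arbitrary function to them.

\begin{corollary}[Efficient widths]\label{cor}
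Surrogation of Eq.~\eqref{eq:f} is efficient if $r\in\OC(1/\sqrt m)$ or $r\in\Omega(1)$. It is not efficient in general if $r\to0$ and $r\sqrt m/(\log m)^{3/2}\to\infty$.
\end{corollary}

\begin{proof}
The narrow case is Theorem~1 of Ref.~\cite{lerch}. That theorem needs $k$th partial derivatives that are bounded by $\OC(1)^k$ and are efficiently measurable for constant $k$. The parameter-shift rule gives both properties. The wide case is Theorem~\ref{thm:upper}. For the last claim, use Theorem~\ref{thm:lower}(a) when $r\ge m^{-1/16}$ and Theorem~\ref{thm:lower}(b) otherwise.
\end{proof}

\subsection{Hard patches without barren plateaus}

Theorem~\ref{thm:lower} is unconditional, but its observables need not be efficiently implementable. Hardness persists for ordinary circuits whose description is public (Appendix~\ref{app:hard}).

\begin{theorem}[Computational hardness, Informal]\label{thm:hard}
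Assume that discrete logarithms are hard for polynomial-size classical circuits. For each $0<\beta<1/2$ there are polynomial-size circuits of Clifford gates and $m$ Pauli rotations, with a single-qubit observable, that have variance at least $1/3$ and no polynomial-size $1/4$-surrogate on a patch of half-width $m^{-\beta}$.
\end{theorem}

Every non-Clifford gate in these circuits is one of the randomly perturbed rotations. The theorem excludes the existence of a small surrogate, so no amount of quantum data can produce one.

\section{Discussion}

Patches are easy for two different reasons. On narrow patches the landscape is close to a polynomial of low degree. On wide patches the circuit can read only a few functions of its parameters reliably. Neither mechanism applies in between, and there random angles can serve as the input to a hard quantum computation.

Our guarantee is an average over the patch. It does not cover the atypical points that an optimizer may find, and the constant in the exponent of Eq.~\eqref{eq:cost} is far from practical. The proof also uses that each parameter drives one gate whose generator has two eigenvalues. Shared parameters and other generators are not covered.

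We have not determined the exact super-polynomial cost for $r\le m^{-1/8}$. At constant error, Theorem~\ref{thm:upper} and the Taylor bound of Ref.~\cite{lerch} give $m^{\OC(1+\min\{mr^2,r^{-2}\})}$. We conjecture that Theorem~\ref{thm:lower}(b) is tight up to logarithmic factors in the exponent. The hardest patches would then have $r\approx m^{-1/8}$ and cost about $\exp(m^{1/4})$.

\appendix

\section{Preliminaries}

Write $\alv=\alv^*+x$ and absorb the rotations by $\alpha_j^*$ into the fixed channels. The $x_j$ are then independent and uniform on $[-r,r]$. Purify $\rho$ and dilate each channel, extending $O$ and the $P_j$ by the identity. This leaves $f$ unchanged and gives
\begin{equation}
f(x)=\langle\psi_m(x)|O|\psi_m(x)\rangle,\qquad
\psi_t(x_1,\dots,x_t)=V_te^{-ix_tP_t/2}\psi_{t-1}(x_1,\dots,x_{t-1}),
\end{equation}
with fixed unitaries $V_t$ and a unit vector $\psi_0$ in a finite-dimensional space. For a Hermitian operator $A$, define
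\begin{equation}
f_{t,A}=\langle\psi_t|A|\psi_t\rangle,\qquad
\bar\rho_t=\E\,|\psi_t\rangle\langle\psi_t|,\qquad
\|A\|_{(t)}^2=\E\|A\psi_t\|^2=\Tr[\bar\rho_tA^2].
\end{equation}
Scalar function spaces are real. Let $\mathcal T=\operatorname{span}\{1,\cos x,\sin x\}\subset L^2[-r,r]$, so that $f\in\mathcal T^{\otimes m}$. We take $m\ge2$, and logarithms are natural unless marked.

We use two standard operator inequalities. The square root is operator monotone. Also, if $\Phi$ is a positive map with $\Phi(I)\preceq I$, then $\Phi(X)^2\preceq\Phi(X^2)$ for Hermitian $X$ (Kadison's inequality).

\section{Surrogation guarantee for wide patches}\label{app:upper}

\subsection{Summary of the key results}

\begin{proposition}[Hypercontractivity]\label{prop:hyper}
There is an absolute constant $c_0>0$ such that, with $\lambda=c_0r^2<1$ and $1/q=1/2-\lambda/4$,
\begin{equation}
\|f_{t,A}\|_q\le\|A\|_{(t)}
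\end{equation}
for all $0\le t\le m$ and all Hermitian $A$.
\end{proposition}

\begin{proposition}[A common subspace at each cut]\label{prop:cut}
Let $p=1+\lceil(2/\lambda)\log m\rceil$ and $0<\eta<1$. For every $0\le t\le m$ there is an orthogonal projector $\Pi_t$ on $L^2([-r,r]^t)$, of rank at most $\chi=5\eta^{-4p}$, such that
\begin{equation}
\|(I-\Pi_t)f_{t,A}\|_2\le\eta\|A\|_{(t)}
\end{equation}
for all Hermitian $A$.
\end{proposition}

\begin{theoremsup}[Surrogation of wide patches, Formal]\label{sup:upper}
There is an absolute constant $C$ and an algorithm with the following property. Let $m\ge2$, $0<r\le\pi$ and $0<\epsilon\le1/2$, and let $f$ be as in Eq.~\eqref{eq:f}. With probability at least $9/10$, the algorithm outputs a tensor train $\fsur$ with $\|\fsur-f\|_2\le\epsilon$. All shot locations lie in the patch and are chosen in advance. The number of shots, the number of arithmetic operations and the bond dimension are at most $m^{C\log(1/\epsilon)/r^2}$.
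\end{theoremsup}

\subsection{Hypercontractivity: Proof of Proposition~\ref{prop:hyper}}

As in classical hypercontractivity~\cite{bonami}, we prove a one-variable inequality and iterate it. Here the iteration passes through an operator square root.

\begin{lemma}[One rotation]\label{lem:one}
Let $U=e^{-ixP/2}$, where $P$ is a Hermitian involution and $x$ is uniform on $[-r,r]$. For Hermitian $A$, put $S=(\E\,U^\dagger A^2U)^{1/2}$. With $q$ as in Proposition~\ref{prop:hyper}, every unit vector $\phi$ satisfies
\begin{equation}
\big\|\langle\phi|U^\dagger AU|\phi\rangle\big\|_q\le\langle\phi|S|\phi\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar c=\E\cos x$, $\sigma_c^2=\Var(\cos x)$, $\sigma_s^2=\E\sin^2x$ and $\sigma^2=\sigma_c^2+\sigma_s^2$. Both variances are positive and continuous for $r\in(0,\pi]$. As $r\to0$ they behave as $r^4/45$ and $r^2/3$. We can therefore fix an absolute constant $0<c_0<\pi^{-2}$ with
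\begin{equation}\label{eq:gap}
\min\{\sigma_c^2,\sigma_s^2\}\ge16c_0r^4=16\lambda r^2 .
\end{equation}

Set $A_1=(A-PAP)/2$, $A_2=iPA_1$ and $\bar A=\E\,U^\dagger AU$. Since $A_1$ anticommutes with $P$, the operators $A_1,A_2$ are Hermitian, anticommute with each other and have equal squares. Moreover,
\begin{equation}
U^\dagger AU=\bar A+(\cos x-\bar c)A_1+(\sin x)A_2 .
\end{equation}
The functions $1$, $\cos x-\bar c$ and $\sin x$ are orthogonal, so $S^2=\bar A^2+\sigma^2A_1^2$.

Let $a,b_1,b_2$ be the expectations of $\bar A,A_1,A_2$ in $\phi$, and let $b=(b_1^2+b_2^2)^{1/2}$. Put $B=(b_1A_1+b_2A_2)/b$, or $B=A_1$ if $b=0$. Then $B^2=A_1^2$ and $\langle\phi|B|\phi\rangle=b$. For real $u,v$ with $u^2+v^2=1$, the operator $M=u\bar A+v\sigma B$ satisfies
\begin{equation}
S^2-M^2=(v\bar A-u\sigma B)^2\succeq0 .
\end{equation}
Operator monotonicity gives $M\preceq|M|\preceq S$. Optimizing over $u,v$ yields
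\begin{equation}\label{eq:Slower}
\langle\phi|S|\phi\rangle^2\ge a^2+\sigma^2b^2 .
\end{equation}

Now write $\langle\phi|U^\dagger AU|\phi\rangle=a+\xi(x)$. We have $\E\xi=0$ and $|\xi|\le b|e^{ix}-\E e^{ix}|\le2rb$. Equation~\eqref{eq:gap} gives
\begin{equation}
\|a+\xi\|_2^2=a^2+\sigma_c^2b_1^2+\sigma_s^2b_2^2\le a^2+(\sigma^2-16\lambda r^2)b^2 .
\end{equation}
With $L=2rb$, expanding the fourth power gives
\begin{equation}
\E(a+\xi)^4\le a^4+6a^2L^2+4|a|L^3+L^4\le(a^2+4L^2)^2 .
\end{equation}
Thus $\|a+\xi\|_4^2\le a^2+16r^2b^2$. Since $1/q=(1-\lambda)/2+\lambda/4$, H\"older's inequality and the weighted arithmetic--geometric mean inequality give
\begin{equation}
\|a+\xi\|_q^2\le(1-\lambda)\|a+\xi\|_2^2+\lambda\|a+\xi\|_4^2\le a^2+\sigma^2b^2 .
\end{equation}
Comparison with Eq.~\eqref{eq:Slower} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hyper}]
We use induction on $t$. The case $t=0$ is the Cauchy--Schwarz inequality. For $t\ge1$, apply Lemma~\ref{lem:one} to $V_t^\dagger AV_t$ and $\phi=\psi_{t-1}$. The resulting operator $S$ does not depend on $x_1,\dots,x_{t-1}$. It satisfies $\E_{x_t}|f_{t,A}|^q\le f_{t-1,S}^q$ and $\|S\|_{(t-1)}=\|A\|_{(t)}$. Hence
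\[
\|f_{t,A}\|_q\le\|f_{t-1,S}\|_q\le\|S\|_{(t-1)}=\|A\|_{(t)} .\qedhere
\]
\end{proof}

\subsection{A common subspace: Proof of Proposition~\ref{prop:cut}}

The chain below comes from the pretty good measurement~\cite{pgm}. Deducing rapid mixing from hypercontractivity is a classical method~\cite{dsc}.

\begin{proof}
Fix $t$ and drop it from $\psi_t$ and $\bar\rho_t$. Negative powers of $\bar\rho$ are taken on its support. Define
\begin{equation}
k(x,x')=\big|\langle\psi(x)|\bar\rho^{-1/2}|\psi(x')\rangle\big|^2,\qquad (Kg)(x)=\E_{x'}[k(x,x')g(x')].
\end{equation}

\emph{Step 1: $K$ is a Markov operator with $k\le5^t$.}
Let $\ell_0,\ell_1$ be $\cos(x/2)$ and $\sin(x/2)$, normalized in $L^2[-r,r]$. They are orthogonal. We have $\ell_0^2\le2$ because $\E\cos^2(x/2)\ge1/2$. We have $\ell_1^2\le3$ because $|\sin(x/2)|\ge(|x|/r)\sin(r/2)$, by concavity.

Expand $\psi(x)=W\ell(x)$, where $\ell(x)=\bigotimes_{j\le t}(\ell_0(x_j),\ell_1(x_j))$ and $W$ is a fixed matrix. Then $\bar\rho=WW^\dagger$. Every $\psi(x)$ lies in the support of $\bar\rho$, and so $\E_{x'}k(x,x')=1$. Since $\bar\rho^{-1/2}W$ is a partial isometry,
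\begin{equation}
k(x,x')\le\|\bar\rho^{-1/2}\psi(x')\|^2\le\|\ell(x')\|^2\le5^t .
\end{equation}

\emph{Step 2: $\|Kg\|_q\le\|g\|_2$.}
We have $Kg=f_{t,\Phi(g)}$, where
\begin{equation}
\Phi(g)=\bar\rho^{-1/2}\,\E\big[g(x)|\psi(x)\rangle\langle\psi(x)|\big]\,\bar\rho^{-1/2}.
\end{equation}
The map $\Phi$ is positive and $\Phi(1)\preceq I$. For bounded $g$, Kadison's inequality gives $\|\Phi(g)\|_{(t)}^2\le\Tr[\bar\rho\,\Phi(g^2)]=\E g^2$. The claim follows from Proposition~\ref{prop:hyper}, and it extends to $L^2$ by density.

\emph{Step 3: $\Tr K^{2p}\le5$.}
For $s\ge2$, Jensen's inequality gives $|Kg|^{s/2}\le K|g|^{s/2}$. By Step 2, $\|Kg\|_{sq/2}\le\|g\|_s$. Now $q/2=(1-\lambda/2)^{-1}\ge e^{\lambda/2}$, so $p-1$ iterations give $\|K^{p-1}g\|_{2m}\le\|g\|_2$. Step 1 and Jensen's inequality give
\begin{equation}
|Kh|\le(K|h|^{2m})^{1/2m}\le\sqrt5\,\|h\|_{2m}
\end{equation}
at every point. Therefore $|K^pg(x)|\le\sqrt5\|g\|_2$ for all $x$ and $g$. Each row of the kernel of $K^p$ thus has squared $L^2$ norm at most $5$. Averaging over rows gives $\Tr K^{2p}\le5$.

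\emph{Step 4: landscapes are close to the top eigenspace.}
Define a map from Hermitian operators, with the Hilbert--Schmidt norm, to $L^2$ by
\begin{equation}
(JX)(x)=\langle\psi(x)|\bar\rho^{-1/4}X\bar\rho^{-1/4}|\psi(x)\rangle .
\end{equation}
Then $K=JJ^*$. Let $\Pi_t$ project onto the eigenvectors of $K$ with eigenvalue above $\eta^2$. By Step 3 its rank is at most $5\eta^{-4p}$, and by construction $\|(I-\Pi_t)J\|\le\eta$. Finally, $f_{t,A}=JX$ for $X=\bar\rho^{1/4}A\bar\rho^{1/4}$, and the Cauchy--Schwarz inequality gives
\[
\Tr X^2=\Tr[\bar\rho^{1/2}A\bar\rho^{1/2}A]\le\Tr[\bar\rho A^2].\qedhere
\]
\end{proof}

\subsection{Backward sweep: Proof of Supplemental Theorem~\ref{sup:upper}}\label{app:sweep}

The algorithm is a sampled form of the tensor-train singular value decomposition~\cite{oseledets}. It uses paired queries in the manner of Kushilevitz and Mansour~\cite{km}. Set
\begin{equation}
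\eta=\frac\epsilon2,\qquad \chi=5\eta^{-4p},\qquad \tau=\frac{\epsilon^2}{12m\chi},\qquad N=\lceil200m\tau^{-4}\rceil .
\end{equation}

\emph{The algorithm.}
We construct spaces $\mathcal S_t$ of functions of $y=(x_t,\dots,x_m)$, starting from $\mathcal S_{m+1}=\mathbb R$. For $t=m,\dots,1$, write $w=(x_1,\dots,x_{t-1})$ and let $\{e_a\}$ be an orthonormal basis of $\mathcal T\otimes\mathcal S_{t+1}$. Define
\begin{equation}
f_e(w)=\E_y[f(w,y)e(y)],\qquad \Gamma_{ab}=\langle f_{e_a},f_{e_b}\rangle .
\end{equation}
\begin{enumerate}
\item Draw $N$ independent triples $(w,y,y')$, with all coordinates independent and uniform. For each, take one shot $Z$ at $(w,y)$ and one shot $Z'$ at $(w,y')$.
\item Average $ZZ'e_a(y)e_b(y')$ over the triples and symmetrize in $a,b$. Call the result $\widehat\Gamma$.
\item Let $\mathcal S_t$ be spanned by the eigenvectors of $\widehat\Gamma$ with eigenvalue above $2\tau$. Let $\mathcal F_t$ be its orthogonal complement in $\mathcal T\otimes\mathcal S_{t+1}$. Abort if $\dim\mathcal S_t>1/\tau$.
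\end{enumerate}
At the end, take $N$ further shots $Z$ at uniform points $x$. Estimate the coefficient of $f$ on each orthonormal basis vector $e$ of $\mathcal S_1$ by the average of $Ze(x)$. Output the resulting function $\fsur\in\mathcal S_1$.

\emph{Cost.}
The shot locations do not depend on any outcome. The coefficients that express a basis of $\mathcal S_t$ in $\mathcal T\otimes\mathcal S_{t+1}$ give the matrices in Eq.~\eqref{eq:tt}. They also let us evaluate every basis function in time $\poly(m,1/\tau)$. The total cost is $\poly(m,1/\tau)$, which is $m^{\OC(\log(1/\epsilon)/r^2)}$ because $p\in\OC(r^{-2}\log m)$.

\emph{Statistical error.}
Condition on the preceding rounds. The estimator $ZZ'e_a(y)e_b(y')$ has mean $\Gamma_{ab}$ and second moment $1$. There are at most $3/\tau$ basis functions, so $\E\|\widehat\Gamma-\Gamma\|_F^2\le9/(\tau^2N)$. By Markov's inequality and a union bound, every round that is executed satisfies
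\begin{equation}\label{eq:good}
\|\widehat\Gamma-\Gamma\|\le\tau,
\end{equation}
except with total probability $9m/(\tau^4N)<1/20$.

Assume Eq.~\eqref{eq:good}. The compression of $\Gamma$ to $\mathcal S_t$ is then at least $\tau I$. Since $\Tr\Gamma\le\|f\|_2^2\le1$, the algorithm does not abort. The compression of $\Gamma$ to $\mathcal F_t$ is at most $3\tau I$.

The final coefficients have total expected squared error at most $1/(\tau N)$. This error exceeds $\epsilon^2/2$ with probability less than $1/20$.

\emph{Truncation error.}
The construction gives an orthogonal decomposition
\begin{equation}\label{eq:decomp}
\mathcal T^{\otimes m}=\mathcal S_1\oplus\bigoplus_{t=1}^m\mathcal T^{\otimes(t-1)}\otimes\mathcal F_t .
\end{equation}
Let $\mathcal B_t$ be an orthonormal basis of $\mathcal F_t$. The squared distance from $f$ to $\mathcal S_1$ is
\begin{equation}\label{eq:split}
\sum_{t=1}^m\sum_{e\in\mathcal B_t}\Big(\|\Pi_{t-1}f_e\|_2^2+\|(I-\Pi_{t-1})f_e\|_2^2\Big).
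\end{equation}
On $\mathcal F_t$, the linear map $e\mapsto\Pi_{t-1}f_e$ has rank at most $\chi$ and squared norm at most $3\tau$. The first terms in Eq.~\eqref{eq:split} therefore sum to at most $3m\chi\tau=\epsilon^2/4$.

For the second terms, factor the dilated circuit as $U(x)=U_{\ge t}(y)U_{<t}(w)$. For $e\in\mathcal B_t$ we have $f_e=f_{t-1,A_e}$, where
\begin{equation}
A_e=\E_y\big[e(y)\,U_{\ge t}(y)^\dagger OU_{\ge t}(y)\big]
\end{equation}
is Hermitian. Consider the vector-valued function $\Xi(x)=U(x)^\dagger OU(x)\psi_0$, which does not depend on $t$. It satisfies
\begin{equation}
\E_y[e(y)\Xi(w,y)]=U_{<t}(w)^\dagger A_e\psi_{t-1}(w).
\end{equation}
Since $U_{<t}(w)$ is unitary, $\sum_{e\in\mathcal B_t}\|A_e\|_{(t-1)}^2$ is the squared norm of the componentwise projection of $\Xi$ onto $L^2([-r,r]^{t-1})\otimes\mathcal F_t$. These $m$ spaces are mutually orthogonal. Indeed, for $t'<t$, the space with index $t'$ lies in $L^2([-r,r]^{t-1})\otimes\mathcal S_t$. Bessel's inequality gives
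\begin{equation}\label{eq:budget}
\sum_{t=1}^m\sum_{e\in\mathcal B_t}\|A_e\|_{(t-1)}^2\le\E\|\Xi(x)\|^2\le1 .
\end{equation}
By Proposition~\ref{prop:cut}, the second terms in Eq.~\eqref{eq:split} sum to at most $\eta^2=\epsilon^2/4$. Adding the coefficient error, which lies in $\mathcal S_1$, gives $\|\fsur-f\|_2^2\le\epsilon^2$ with probability at least $9/10$. \qed

\medskip
\emph{Shots at Clifford angles.}
Let $r=\pi$, so that we may take $\alv^*=0$. The means and second moments of all the estimators above are averages of trigonometric polynomials of degree at most two in each variable. These averages are unchanged if every coordinate is drawn uniformly from $\{0,\pm\pi/2,\pi\}$. The same guarantee therefore holds with those shot locations.

\section{Lower bounds}\label{app:lower}

\subsection{Summary of the key results}

Say that $B$ \emph{suffices} for $(m,r,\epsilon)$ if at least one of the following holds for the patch $[-r,r]^m$.
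\begin{itemize}
\item Some algorithm, possibly adaptive and computationally unbounded, takes at most $B$ shots and returns an $\epsilon$-surrogate with probability at least $9/10$ for every $f$ as in Eq.~\eqref{eq:f}.
\item Under some fixed assignment of functions to bit strings, every such $f$ has an $\epsilon$-surrogate described by at most $B$ bits.
\end{itemize}

\begin{theoremsup}[Lower bounds, Formal]\label{sup:lower}
There are absolute constants $c,\Lambda_0>0$ and $0<\epsilon_0\le1/4$ with the following properties. Suppose that $B$ suffices for $(m,r,\epsilon)$.
\begin{enumerate}
\item[(a)] Let $0<\delta\le1/8$ and let $m$ be sufficiently large in terms of $\delta$. If $m^{-1/8+\delta}\le r\le\pi$ and $e^{-m^\delta}\le\epsilon\le\epsilon_0$, then $B\ge m^{c\delta\log(1/\epsilon)/r^2}$.
\item[(b)] If $\epsilon\le1/4$ and $\Lambda=\min\{(mr^2)^{1/3},r^{-2}\}\ge\Lambda_0$, then $B\ge e^{c\Lambda}$.
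\end{enumerate}
\end{theoremsup}

\subsection{A sensor for a collective angle}

The next construction is related to spin squeezing~\cite{squeezing} and uses the sine state of optimal phase estimation~\cite{sine}.

\begin{lemma}[Sensor]\label{lem:sensor}
Let $d\ge2$ be an integer and let $0<s\le1/10$. Put $N=\lceil2d^4/s^2\rceil$. Let $x_1,\dots,x_N$ be independent copies of a symmetric random variable with $\E x^2=s^2$ and $\E x^4\le3s^4$. Define
\begin{equation}
\theta=\frac1{2d^2}\sum_{j=1}^N\sin x_j .
\end{equation}
Then $|\E e^{2i\theta}|\le1/2$. There is a circuit that uses each $x_j$ in one Pauli rotation, followed by a measurement with outcome $\hat\theta$, such that
\begin{equation}
\E\cos(\hat\theta-\theta)\ge1-\zeta,\qquad\zeta=6d^{-2}+s^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega=d^{-2}$, so that $2\le N\omega^2s^2\le3$. We have $\E\sin^2x\ge s^2-\E x^4/3\ge0.99s^2$, and $0\le\cos z\le1-0.45z^2$ for $|z|\le1$. Hence
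\begin{equation}
0\le\E e^{2i\theta}=\big(\E\cos(\omega\sin x)\big)^N\le e^{-0.89}<1/2 .
\end{equation}

Prepare a $d$-level pointer in the state $\sum_{a=0}^{d-1}h_a|a\rangle$, with $h_a=\sqrt{2/d}\,\sin(\pi a/d)$. Thus $h_0=0$ and $\sum_{a=1}^{d-1}h_{a-1}h_a=\cos(\pi/d)$. For each $j$, take a fresh qubit in $|0\rangle$ and rotate by $x_j$ with generator
\begin{equation}
\sum_a|a\rangle\langle a|\otimes Q_a,\qquad Q_a=a\omega Z+\sqrt{1-a^2\omega^2}\,X .
\end{equation}
This is a $Z$ rotation conjugated by a fixed pointer-controlled gate. Finally, measure the cyclic shift $\Sigma|a\rangle=|a-1\bmod d\rangle$ and call its eigenvalue $e^{-i\hat\theta}$. Independence of the angles gives
\begin{equation}\label{eq:sensor}
\E e^{i(\theta-\hat\theta)}=\sum_{a=1}^{d-1}h_{a-1}h_a\,\gamma_a^N,\qquad
\gamma_a=\E\Big[e^{iz}\langle0|e^{ixQ_{a-1}/2}e^{-ixQ_a/2}|0\rangle\Big],
\end{equation}
where $z=(\omega/2)\sin x$.

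Write $y=\sin^2(x/2)$ and $\Delta=\arcsin(a\omega)-\arcsin((a-1)\omega)$. Direct multiplication shows that the matrix element in Eq.~\eqref{eq:sensor} equals $1-y(1-\cos\Delta)-iz$. By symmetry of $x$, the number $\gamma_a$ is real. Since $a\omega\le1/d$, we have
\begin{equation}
1-\cos\Delta\le\frac{\omega^2}{2(1-d^{-2})}\le\frac{\omega^2}2(1+2d^{-2}).
\end{equation}
Also $z^2=\omega^2(y-y^2)$ and $\cos z+z\sin z\ge1+z^2/2-z^4/6$. The terms $\pm\omega^2y/2$ cancel, leaving
\begin{equation}
\gamma_a\ge\E\big[\cos z+z\sin z-y(1-\cos\Delta)\big]
\ge1-\omega^2\,\E\big[y^2+yd^{-2}\big]
\ge1-\frac{\omega^2s^2}4(s^2+d^{-2}).
\end{equation}
Bernoulli's inequality gives $\gamma_a^N\ge1-s^2-d^{-2}$. Insert this in Eq.~\eqref{eq:sensor} and use $\cos(\pi/d)\ge1-5d^{-2}$.
\end{proof}

\subsection{From sensors to incompressible landscapes}

\begin{lemma}[Counting]\label{lem:count}
Consider a circuit with $m_0$ parameters, uniform on $[-r,r]$, followed by a measurement whose outcome determines a real unit vector $\hat u$. Suppose that a unit vector $u$, depending only on the parameters, satisfies
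\begin{equation}
\E\langle u,\hat u\rangle\ge\kappa>0,\qquad\|\E\,uu^{T}\|\le\mu .
\end{equation}
Let $\epsilon\le1/4$, and let $k\ge1$ satisfy $km_0\le m$ and $\kappa^k\ge3\epsilon$. If $B$ suffices for $(m,r,\epsilon)$, then
\begin{equation}
B\ge\tfrac13\epsilon^2\mu^{-k}-2\log_2(1/\epsilon).
\end{equation}
\end{lemma}

\begin{proof}
Run $k$ copies on disjoint parameters. Let any remaining parameters rotate an idle qubit. Put $v=u_1\otimes\cdots\otimes u_k$ and $\hat v=\hat u_1\otimes\cdots\otimes\hat u_k$. For a standard Gaussian vector $\xi$, define
\begin{equation}
f_\xi(x)=\E[\sgn\langle\xi,\hat v\rangle\mid x,\xi],\qquad g_\xi(x)=\langle\xi,v(x)\rangle .
\end{equation}
Each $f_\xi$ has the form of Eq.~\eqref{eq:f}. Gaussian integration gives
\begin{equation}
\E_\xi\|g_\xi\|_2^2=1,\qquad
\E_\xi\langle f_\xi,g_\xi\rangle=\sqrt{2/\pi}\;\E\langle v,\hat v\rangle\ge3\sqrt{2/\pi}\;\epsilon .
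\end{equation}

Let $\mathcal H$ be a family of at most $M$ functions with values in $[-1,1]$, possibly random but independent of $\xi$. For fixed $h\in\mathcal H$, the variable $\langle h,g_\xi\rangle$ is a centered Gaussian. Its variance is $\|\E[hv]\|^2\le\|\E\,vv^T\|\le\mu^k$. The expected maximum over $\mathcal H$ is therefore at most $\sqrt{2\mu^k\log M}$. Comparing $f_\xi$ with its nearest element of $\mathcal H$, and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}
3\sqrt{2/\pi}\;\epsilon\le\sqrt{2\mu^k\log M}+\Big(\E\min_{h\in\mathcal H}\|f_\xi-h\|_2^2\Big)^{1/2}.
\end{equation}
If the last expectation is at most $2\epsilon^2$, this forces $\log M\ge\epsilon^2\mu^{-k}/3$.

Surrogates may be clipped to $[-1,1]$ without increasing their error. For descriptions of at most $B$ bits, let $\mathcal H$ contain all the described functions, so $M\le2^{B+1}$.

For a learning algorithm, draw $R=\lceil2\log_{10}(1/\epsilon)\rceil$ independent choices of its internal randomness. Each choice allows at most $2^B$ outputs. Let $\mathcal H$ contain all of them, together with the zero function. For each $\xi$, it contains an $\epsilon$-surrogate except with probability $10^{-R}\le\epsilon^2$. The expectation above is thus at most $2\epsilon^2$, and $M\le1+R2^B$.

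In both cases $\log M\le\log_2M\le B+2\log_2(1/\epsilon)$, which proves the lemma.
\end{proof}

\subsection{Proof of Supplemental Theorem~\ref{sup:lower}}

A uniform variable on $[-r,r]$ satisfies the moment conditions of Lemma~\ref{lem:sensor} with $s^2=r^2/3$.

\emph{Part (a).}
First suppose that $r\le1/25$. Take $d=\lceil1/r\rceil$, so that one sensor has $N\in\OC(r^{-6})$ and $\zeta\le7r^2$. Run $n$ sensors. Let $z=(\sin\theta_i)_{i\le n}$ and $\hat z=(\sin\hat\theta_i)_{i\le n}$, and let $u,\hat u$ be their normalizations. If $\hat z=0$, choose any unit vector for $\hat u$.

The entries of $z$ are independent, identically distributed and symmetric, so $\E\,uu^T=I/n$. They satisfy $\E z_i^2\ge1/4$. Hoeffding's inequality gives $\|z\|^2\ge n/8$ except with probability $e^{-n/32}$. Moreover, $\|u-\hat u\|\le2\|z-\hat z\|/\|z\|$ and $\E\|z-\hat z\|^2\le2n\zeta$. Hence
\begin{equation}
1-\E\langle u,\hat u\rangle=\tfrac12\E\|u-\hat u\|^2\le32\zeta+2e^{-n/32}.
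\end{equation}
If $n\ge m^\delta$ and $m$ is large, this is at most $250r^2\le0.4$. We may then take $\kappa=e^{-500r^2}$.

For $1/25<r\le\pi$, use $n$ qubits in $|+\rangle$. Rotate each about $Z$ and measure $Y$. Let $\hat u$ be the vector of outcomes divided by $\sqrt n$, and let $u_i=\sgn(x_i)/\sqrt n$. Again $\E\,uu^T=I/n$, and $\E\langle u,\hat u\rangle=\E|\sin x|$ is bounded below by an absolute constant. Set $N=1$ in this case.

In both cases we have $m_0=nN$, $\mu=1/n$ and $\kappa=e^{-C_0r^2}$ for an absolute constant $C_0$. Choose
\begin{equation}
k=\Big\lfloor\frac{\log(1/(3\epsilon))}{C_0r^2}\Big\rfloor,\qquad n=\Big\lfloor\frac m{kN}\Big\rfloor .
\end{equation}
If $\epsilon_0$ is small enough, then $k\in\Theta(r^{-2}\log(1/\epsilon))$. Also
\begin{equation}
n\in\Omega\big(mr^8/\log(1/\epsilon)\big)\subseteq\Omega(m^{7\delta}),
\end{equation}
so $n\ge m^\delta$ for large $m$, as required. Lemma~\ref{lem:count} gives
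\begin{equation}
B\ge\tfrac13\epsilon^2m^{\delta k}-2\log_2(1/\epsilon)\ge m^{\delta k/2}
\end{equation}
for large $m$, because $\log(1/\epsilon)\in\OC(k)$.

\emph{Part (b).}
It is enough to treat $\epsilon=1/4$. Take $\Lambda_0$ large, so that $s\le1/10$. Use one sensor, with $u=(\cos\theta,\sin\theta)$ and $\hat u=(\cos\hat\theta,\sin\hat\theta)$. Then $\kappa=1-\zeta$ and
\begin{equation}
\|\E\,uu^T\|=\frac{1+|\E e^{2i\theta}|}2\le\frac34 .
\end{equation}
Let $k=\lfloor c'\Lambda\rfloor$ and $d=\lceil7\sqrt k\rceil$. For a small enough absolute constant $c'>0$, we have $k\zeta\le6/49+kr^2/3\le1/4$, and so $\kappa^k\ge3/4$. The number of parameters is $kN\in\OC(k^3/r^2)$, which is at most $m$ for small $c'$. Lemma~\ref{lem:count} gives $B\ge(4/3)^k/48-4$, and the claim follows. \qed

\section{Hardness for polynomial-size circuits}\label{app:hard}

\begin{assumption}\label{ass}
There are functions $b_k:\{\pm1\}^k\to\{\pm1\}$, computed with bounded error by polynomial-size quantum circuits, with the following property. For every polynomial size bound and all sufficiently large $k$, no classical circuit of that size agrees with $b_k$ on a $9/10$ fraction of inputs.
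\end{assumption}

Hardness of discrete logarithms against polynomial-size circuits implies Assumption~\ref{ass}, through the Blum--Micali hard-core predicate~\cite{blum} and Shor's algorithm~\cite{shor}. In this appendix a polynomial-size surrogate is a Boolean circuit that reads polynomially many bits of each angle.

\begin{theoremsup}[Computational hardness, Formal]
Suppose that Assumption~\ref{ass} holds, and let $0<\beta<1/2$. There are circuits of size $\poly(m)$, made of Clifford gates and $m$ independently parameterized $Z$ rotations, with all-zero input and a single-qubit $Z$ observable. There are also centers $\alv^*\in\{0,\pi/4\}^m$ such that, on the patch of half-width $r=m^{-\beta}$ and for all large $m$, the variance is at least $1/3$ and every $1/4$-surrogate has super-polynomial size.
\end{theoremsup}

\begin{proof}
Let $d=\lceil m^\nu\rceil$ and $k=\lfloor d^{1/5}\rfloor$, where $\nu>0$ will be chosen small. Combine $g=\lfloor(dr)^{-2}\rfloor$ consecutive $Z$ rotations on one qubit, each centered at zero. Their total angle is symmetric, has variance $s^2=gr^2/3\in\Theta(d^{-2})$, and has fourth moment at most $3s^4$. Feed such total angles to $k$ disjoint copies of the sensor in Lemma~\ref{lem:sensor}. Each copy has $N\in\Theta(d^6)$ and $\zeta\in\OC(d^{-2})$.

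\emph{Reading random bits.}
The bits $z_i=\sgn(\sin\theta_i)$ are independent and uniform, by symmetry. The circuit computes $\hat z_i=\sgn(\sin\hat\theta_i)$, with any fixed convention at zero. Set $t=d^{-1/2}$. The circular distance between $\hat\theta_i$ and $\theta_i$ exceeds $t$ with probability at most $\zeta/(1-\cos t)\in\OC(1/d)$.

The variable $\theta_i$ has mean zero and variance $\Theta(1)$. It is a sum of $N$ independent, identically distributed terms whose standardized fourth moments are bounded. By the Berry--Esseen theorem, any interval of length $2t$ has probability $\OC(t+N^{-1/2})=\OC(t)$. There are $\OC(t^{-1/2})$ multiples of $\pi$ within distance $t$ of $[-t^{-1/2},t^{-1/2}]$. By Chebyshev's inequality, $\theta_i$ lies outside this range with probability $\OC(t)$. Thus $\theta_i$ is within $t$ of $\pi\mathbb Z$ with probability $\OC(\sqrt t)$. A union bound gives
\begin{equation}
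\Pr[\hat z\ne z]\in\OC(kd^{-1/4})\subseteq o(1).
\end{equation}
Now run the quantum circuit for $b_k$ on $\hat z$, amplified to error $o(1)$, and take $O$ to be $Z$ on its output qubit. Defer all measurements.

\emph{Perturbing the remaining gates.}
Each fixed operation in a sensor acts on $\OC(\log d)$ qubits. All fixed operations, including the circuit for $b_k$, can therefore be compiled into $\poly(d)$ Clifford and $T$ gates with total operator-norm error $o(1)$. The degree of this polynomial does not depend on $\nu$.

Replace every $T$ gate by a $Z$ rotation with its own parameter, centered at $\pi/4$. At every point of the patch this changes the circuit, up to a phase, by at most $r\poly(d)$. The total number of parameters is at most $m^{2\beta}\poly(d)$. Since $0<\beta<1/2$, we can choose $\nu$ so that the first quantity is $o(1)$ and the second is at most $m$. Pad with idle rotations. The resulting landscape satisfies
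\begin{equation}\label{eq:close}
\|f-b_k(z)\|_2\in o(1).
\end{equation}

\emph{Variance and hardness.}
Applied to constant circuits, Assumption~\ref{ass} gives $0.1<\Pr[b_k=1]<0.9$. Hence $\Var f\ge0.36-o(1)$, which exceeds $1/3$ for large $m$.

Suppose that $\fsur$ is a polynomial-size $1/4$-surrogate for infinitely many $m$. By Eq.~\eqref{eq:close} and Markov's inequality, $\sgn\fsur$ differs from $b_k(z)$ with probability at most $1/16+o(1)$.

Given a string $z'\in\{\pm1\}^k$, draw a uniform point of the patch. For each $i$ with $z_i\ne z'_i$, negate all angles of sensor $i$. This changes $\theta_i$ to $-\theta_i$, so the new point is uniform conditional on $z=z'$. If $z'$ is uniform, the new point is uniform on the patch. Polynomially many bits per angle implement this procedure with failure probability $o(1)$, by the estimate above on the distance from $\pi\mathbb Z$.

Evaluating $\sgn\fsur$ at the new point computes $b_k(z')$ with average success probability $15/16-o(1)$. Fixing the best random bits gives a circuit of size $\poly(m)=\poly(k)$ that contradicts Assumption~\ref{ass}.
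\end{proof}

\end{document}
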